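# Online Kernel Regression at Random Depth: Minimax Regret under a Budget of Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many kernel evaluations are needed for online least squares in a Reproducing Kernel Hilbert Space (RKHS), when the data are an arbitrary sequence fixed in advance. For bounded kernels, the minimax regret over $T$ rounds with $N$ evaluations in total is $\tilde\Theta(\sqrt T+T^2/N+T^{4/3}/\sqrt N)$. Hence, optimal regret costs $\tilde\Theta(T^{5/3})$ evaluations, where earlier guarantees needed order $T^2$. We also find the trade-off under the standard capacity condition, for every exponent $\gamma\in(0,1]$. For $\gamma<2/3$ our bounds match up to constants, and the average cost per round is the effective dimension, as for well-specified i.i.d. data. For $\gamma>2/3$ a polynomially larger cost is unavoidable.

## 1 Introduction

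In each round $t=1,\dots,T$ of online regression, a learner receives an input $x_t$, predicts $\hat y_t$, and then observes a label $y_t$. Its goal is to keep the regret
$$
\mathrm{Reg}(f):=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(f(x_t)-y_t)^2
$$
small for all $f$ in the unit ball of the RKHS $\mathcal H$ of a kernel $K$.

Without computational limits this problem is well understood. If the effective dimension of the inputs at scale $\nu$ is at most $(T/\nu)^\gamma$, clipped kernel ridge regression attains the optimal regret $T^{\gamma/(1+\gamma)}$ (Zhdanov and Kalnishkan, 2013; Jézéquel et al., 2019). However, it evaluates the kernel on all pairs of inputs.

For well-specified i.i.d. data, Nyström methods attain the corresponding statistical rate with about $d:=T^{\gamma/(1+\gamma)}$ evaluations per example (Rudi et al., 2015; Musco and Musco, 2017). Several works have sought similar savings on arbitrary sequences (Calandriello et al., 2017a,b; Jézéquel et al., 2019; Li and Liao, 2023). The best of these guarantees needs $d^{2/(1-\gamma)}$ evaluations per round, which improves on the exact algorithm only when $\gamma<\sqrt2-1$. It has remained open whether the i.i.d. cost is attainable, and what the right cost is otherwise. Jézéquel et al. (2019) also ask whether knowing the inputs beforehand makes a difference.

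We resolve these questions for the total number of evaluations. We give an algorithm, Kernel Regression at Random Depth (KR²D), and a lower bound that matches it for every budget and every $\gamma$. The match is up to constants for $\gamma<2/3$ and up to logarithmic factors otherwise. The i.i.d. cost is attainable, up to logarithms, exactly when $\gamma\le2/3$. Advance access to the inputs does not change the rates.

Two techniques may be useful elsewhere. The upper bound shows that a second-order learner followed by a first-order one tolerates very noisy unbiased features: it pays for the squared Frobenius norm of the noise covariance instead of its trace. The lower bound shows that adaptively queried entries of a rank-$D$ Wishart matrix hide a shift of one row almost as well as independent noise would, for up to nearly $D^2$ queries.

Section 2 describes the setting. Section 3 presents the algorithm, the main results, and the regret analysis. Section 4 compares them with earlier work, and Section 5 discusses limitations. The remaining proofs are in the Appendix.

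## 2 Setting and Notation: Evaluation Budget and Capacity

Write $\phi_t=K(x_t,\cdot)$, so that $f(x_t)=\langle f,\phi_t\rangle$, and let $K_T$ be the Gram matrix of the inputs. The kernel and the sequence are chosen before the game and do not depend on the learner's coins.

**Assumption 1 (Boundedness).** For all $t$, $K(x_t,x_t)\le1$ and $|y_t|\le1$.

We measure the complexity of the inputs by
$$
d_{\rm eff}(\nu):=\operatorname{Tr}\big[K_T(K_T+\nu I)^{-1}\big],\qquad \Gamma(\nu):=\ln\det(I+K_T/\nu).
$$

**Assumption 2 (Capacity).** For a given $\gamma\in(0,1]$ and all $\nu>0$, $d_{\rm eff}(\nu)\le(T/\nu)^\gamma$.

This is the condition used by Jézéquel et al. (2019). For $\gamma=1$ it follows from Assumption 1. Since $\Gamma(\nu)=\int_\nu^\infty d_{\rm eff}(s)\,ds/s$, it implies $\Gamma(\nu)\le\gamma^{-1}(T/\nu)^\gamma$. We also use the following standard facts:

- $d_{\rm eff}(\nu)\le\Gamma(\nu)$, and $\nu\Gamma(\nu)$ is nondecreasing.
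- On positive semidefinite matrices, $A\mapsto\ln\det(I+A)$ is monotone, subadditive, and at most $\operatorname{Tr}A$.

As in Cesa-Bianchi et al. (2015), the learner accesses the inputs only through the kernel. In round $t$ it may adaptively request values $K(x_s,x_{s'})$ with $s,s'\le t$. It has *budget* $N$ if it makes at most $N$ requests on every run. Its other computations, and the form of its predictions, are unrestricted. The minimax regret is
$$
\mathcal V_\gamma(T,N):=\inf_{\text{learners with budget }N}\ \ \sup_{K,\,(x_t,y_t)_{t\le T}}\ \ \sup_{\|f\|\le1}\ \mathbb E[\mathrm{Reg}(f)],
$$
where the first supremum is subject to Assumptions 1 and 2.

Throughout, $T\ge4$, $T\le N\le T^2$, and $m:=N/T$. Constants hidden in $\lesssim$ and $\Theta$ depend only on $\gamma$, and $\tilde\Theta$ also hides powers of $\ln T$. We write $\operatorname{clip}$ for the projection onto $[-1,1]$ and $\|\cdot\|_F$ for the Frobenius norm.

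## 3 Kernel Regression at Random Depth

The algorithm keeps dictionaries $S_0,\dots,S_{J-1}$ of past rounds, with accuracy parameters $\mu_0,\dots,\mu_{J-1}$. Let $\rho_t^j$ be the component of $\phi_t$ orthogonal to $\{\phi_s:s\in S_j,\ s<t\}$. Round $t$ is *saturated at level $j$* if $\|\rho_t^j\|^2\ge2^{-j}\mu_j$. Define
$$
\chi_t^j:=\begin{cases}0&\text{if $t$ is saturated at level $j$},\\ \rho_t^j&\text{otherwise,}\end{cases}
\qquad \psi_t^j:=\phi_t-\chi_t^j\quad(j<J),\qquad \psi_t^J:=\phi_t .
$$
The vectors $\psi_t^0,\dots,\psi_t^J$ approximate $\phi_t$ at increasing cost. They are defined in every round, but the algorithm computes them only down to a random depth.

> **Algorithm 1: KR²D**
>
> **Input:** $\lambda,\mu_0,\dots,\mu_{J-1}>0$. Set $S_j=\emptyset$ for all $j$, and $v_1=0$.
>
> **For** $t=1,\dots,T$:
> 1. Draw independent $\ell_t,\ell'_t\in\{0,\dots,J\}$ with $\mathbb P(\ell_t\ge j)=\mathbb P(\ell_t'\ge j)=2^{-j}$.
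> 2. Set $\tilde\chi_t=\sum_{j=1}^{\ell_t}2^j(\psi_t^j-\psi_t^{j-1})$.
> 3. Set $u_t=\arg\min_u\ \lambda\|u\|^2+\sum_{s<t}\big(\langle u,\psi_s^0\rangle-(2y_s-p_s)\big)^2$ and $p_t=\operatorname{clip}\langle u_t,\psi_t^0\rangle$.
> 4. Predict $\hat y_t=\operatorname{clip}(p_t+\langle v_t,\tilde\chi_t\rangle)$ and receive $y_t$.
> 5. Set $g_t=y_t-p_t-\langle v_t,\tilde\chi_t\rangle$ and $v_{t+1}=v_t+g_t\tilde\chi_t/\lambda$.
> 6. For each $j\le\min(\ell_t',J-1)$, add $t$ to $S_j$ with probability $\min(1,2^j\|\rho_t^j\|^2/\mu_j)$.

The first stage, Step 3, is ridge regression on the coarsest features, with labels that double its errors. The second stage, Step 5, fits the remaining error by gradient descent on an unbiased estimate of $\chi_t^0$.

To count evaluations, let $S_j'$ be the set of rounds that are saturated at level $j$ and have $\ell_t\ge j$. Call a round *stored* if it belongs to some $S_j$ or $S_j'$, or if $\ell_t=J$. We evaluate $K$ on the diagonal, on all pairs of stored rounds, and between $x_t$ and $S_j$ for $j\le\max(\ell_t,\ell_t')$. Then $\psi_t^0$, $\tilde\chi_t$, $u_t$ and $v_t$ are known combinations of stored features, so nothing else is needed. With $n_j:=|\{t:\max(\ell_t,\ell'_t)\ge j\}|$, the number of evaluations is at most
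$$
T+\sum_{j<J}n_j|S_j|+\Big(n_J+\sum_{j<J}(|S_j|+|S_j'|)\Big)^2. \tag{1}
$$

Our main results are the following upper and lower bounds. Theorem 2 is proved in Appendix B.

**Theorem 1.** *Suppose Assumption 1 holds and $\lambda\ge8\big(\sum_{j<J}\sqrt{2^j\mu_j}\big)^2$. For every $f\in\mathcal H$, KR²D satisfies*
$$
\mathbb E[\mathrm{Reg}(f)]\le3\lambda\|f\|^2+112\,\Gamma(\lambda)+\frac{288F^2}{\lambda^2},\qquad F:=\sum_{j<J}2^j\mu_j\sqrt{\Gamma(\mu_j)} .
$$

**Theorem 2.** *For every $\gamma\in(0,1]$, $\mathcal V_\gamma(T,N)\gtrsim T^{\frac\gamma{1+\gamma}}+Tm^{-1/\gamma}$. If $\gamma\ge2/3$, then also*
$$
\mathcal V_\gamma(T,N)\gtrsim\frac{T^{4/3}N^{-\frac{2+\gamma}{6\gamma}}}{\ln T}.
$$
*Both bounds hold even if the learner may request any entry of $K_T$ in any round.*

Tuning Theorem 1, as detailed in Appendix C, gives the minimax rates.

**Corollary 1.**

*(i) If $\gamma<2/3$, then $\mathcal V_\gamma(T,N)=\Theta\big(T^{\frac\gamma{1+\gamma}}+Tm^{-1/\gamma}\big)$.*

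*(ii) If $2/3\le\gamma\le1$, then $\mathcal V_\gamma(T,N)=\tilde\Theta\big(T^{\frac\gamma{1+\gamma}}+Tm^{-1/\gamma}+T^{4/3}N^{-\frac{2+\gamma}{6\gamma}}\big)$.*

We highlight three consequences.

- With $d=T^{\gamma/(1+\gamma)}$, the average number of evaluations per round needed for optimal regret is $\Theta(d)$ when $\gamma<2/3$. Otherwise it is $\tilde\Theta\big(d^{\,1+\frac{3\gamma-2}{\gamma(2+\gamma)}}\big)$, and this exponent never exceeds $4/3$.
- For general bounded kernels, the minimax regret is $\tilde\Theta(T/m)$ for $m\le T^{1/3}$. It is then $\tilde\Theta(T^{5/6}/\sqrt m)$ until it reaches $\sqrt T$ at $m=T^{2/3}$.
- The rates are the same whether the inputs arrive sequentially or can be queried in advance.

### 3.1 Proof of Theorem 1

We analyze the two stages separately. The first leaves a term that is linear in the discarded parts of the features, and the second cancels it. We start from the following identity.

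**Theorem 3** (Zhdanov and Kalnishkan, 2013, Theorem 1 and Lemma 3). *Let $\psi_t\in\mathcal H$, $y_t'\in\mathbb R$ and $\lambda>0$. Let $u_t$ minimize $\lambda\|u\|^2+\sum_{s<t}(\langle u,\psi_s\rangle-y_s')^2$, and let $d_t=\langle\psi_t,(\lambda I+\sum_{s<t}\psi_s\otimes\psi_s)^{-1}\psi_t\rangle$. Then*
$$
\sum_{t}\frac{(\langle u_t,\psi_t\rangle-y_t')^2}{1+d_t}=\min_u\ \lambda\|u\|^2+\sum_t(\langle u,\psi_t\rangle-y'_t)^2,
$$
*and $\sum_t\ln(1+d_t)=\ln\det(I+\lambda^{-1}\sum_t\psi_t\otimes\psi_t)$.*

Let $C_j:=\sum_t\chi_t^j\otimes\chi_t^j$. The next lemma, proved in Appendix A, contains everything we need about the dictionaries.

**Lemma 1.** *For every $j<J$, $f\in\mathcal H$ and $u>0$,*
$$
\mathbb E\langle f,C_jf\rangle\le\mu_j\|f\|^2,\qquad \mathbb E\operatorname{Tr}C_j\le3\mu_j\Gamma(\mu_j),\qquad \mathbb E\|C_j\|_F^2\le9\mu_j^2\Gamma(\mu_j),
$$
*and $|S_j|+|S_j'|\le8(\Gamma(\mu_j)+u)$ with probability at least $1-2e^{-u}$.*

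Fix $f$ and write
$$
\chi_t:=\chi_t^0,\qquad r_t:=y_t-p_t\in[-2,2],\qquad a_t:=\langle f,\chi_t\rangle .
$$
Let $\Gamma_0$ be the log-determinant in Theorem 3 for $\psi_t=\psi_t^0$.

**Lemma 2.** *On every run,*
$$
\sum_t(r_t^2-2r_ta_t)-\sum_t(f(x_t)-y_t)^2\le\frac\lambda2\|f\|^2+8\Gamma_0+\langle f,C_0f\rangle .
$$

*Proof.* The labels in Step 3 are $y_t'=p_t+2r_t$. If $\langle u_t,\psi_t^0\rangle>1$, then $p_t=1$ and $y_t'\le1$. The case $\langle u_t,\psi_t^0\rangle<-1$ is symmetric. Hence $2|r_t|\le|\langle u_t,\psi^0_t\rangle-y_t'|$ in all cases. Splitting the clipped loss as in Jun et al. (2019, proof of Theorem 1),
$$
4r_t^2=\frac{4r_t^2}{1+d_t}+\frac{4r_t^2d_t}{1+d_t}\le\frac{(\langle u_t,\psi_t^0\rangle-y'_t)^2}{1+d_t}+16\ln(1+d_t).
$$
Put $\delta_t=f(x_t)-p_t$, so that $y_t'-\langle f,\psi_t^0\rangle=2r_t-(\delta_t-a_t)$. We sum over $t$, apply Theorem 3 with $u=f$, and cancel $4\sum_t r_t^2$:
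$$
4\sum_tr_t(\delta_t-a_t)\le\lambda\|f\|^2+16\Gamma_0+\sum_t(\delta_t-a_t)^2 .
$$
The claim follows from $(\delta_t-a_t)^2\le2\delta_t^2+2a_t^2$ and $r_t^2-(f(x_t)-y_t)^2=2r_t\delta_t-\delta_t^2$. ∎

The usual analysis of gradient descent would charge the second stage $\sum_t\mathbb E\|\tilde\chi_t\|^2/\lambda$, which is too large. We avoid this by using a comparator that depends on the noise.

**Lemma 3.** *Let $r_t\in[-2,2]$ be fixed. Let $\tilde\chi_t$ be independent, with means $\chi_t$ and $\|\tilde\chi_t\|^2\le\lambda/2$, and put $\Sigma=\sum_t\mathbb E[\tilde\chi_t\otimes\tilde\chi_t]$. Then the errors $g_t=r_t-\langle v_t,\tilde\chi_t\rangle$ of Step 5 satisfy*
$$
\mathbb E\sum_tg_t^2\le\sum_t(r_t^2-2r_ta_t)+\lambda\|f\|^2+4\langle f,\Sigma f\rangle+\frac{16}\lambda\sum_t\|\chi_t\|^2+\frac{8\|\Sigma\|_F^2}{\lambda^2}.
$$

*Proof.* Let $h_t=\|\tilde\chi_t\|^2/\lambda\le1/2$. For any $v$, put $b_t=r_t-\langle v,\tilde\chi_t\rangle$. The standard potential calculation (Cesa-Bianchi et al., 1996) gives
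$$
\lambda\|v_{t+1}-v\|^2-\lambda\|v_t-v\|^2=b_t^2-g_t^2+h_tg_t^2-(g_t-b_t)^2\le\frac{b_t^2}{1-h_t}-g_t^2,
$$
where we used $\max_g\,[hg^2-(g-b)^2]=hb^2/(1-h)$. So, on every run and for every $v$,
$$
\sum_tg_t^2\le\lambda\|v\|^2+\sum_t\frac{b_t^2}{1-h_t}. \tag{2}
$$

Let $\xi_t=\tilde\chi_t-\chi_t$ and choose $v=f+\lambda^{-1}\sum_sr_s\xi_s$. By independence,
$$
\lambda\,\mathbb E\|v\|^2\le\lambda\|f\|^2+\sum_tr_t^2\,\mathbb Eh_t .
$$
Moreover, $b_t=r_t(1-h_t)-\theta_t-\zeta_t$, where
$$
\theta_t=\langle f-r_t\chi_t/\lambda,\ \tilde\chi_t\rangle,\qquad \zeta_t=\frac1\lambda\sum_{s\ne t}r_s\langle\xi_s,\tilde\chi_t\rangle .
$$
The terms $r_t^2h_t$ now cancel:
$$
\frac{b_t^2}{1-h_t}+r_t^2h_t=r_t^2-2r_t(\theta_t+\zeta_t)+\frac{(\theta_t+\zeta_t)^2}{1-h_t}.
$$
Since $\mathbb E[\zeta_t\mid\tilde\chi_t]=0$, the expectation of the right side is at most $r_t^2-2r_t\mathbb E\theta_t+2\mathbb E\theta_t^2+2\mathbb E\zeta_t^2$. We have
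$$
\mathbb E\theta_t=a_t-\frac{r_t\|\chi_t\|^2}\lambda,\qquad \theta_t^2\le2\langle f,\tilde\chi_t\rangle^2+\frac{r_t^2\|\chi_t\|^2}\lambda .
$$
Finally, let $\Sigma_t=\mathbb E[\tilde\chi_t\otimes\tilde\chi_t]\succeq\mathbb E[\xi_t\otimes\xi_t]$. Independence gives
$$
\sum_t\mathbb E\zeta_t^2\le\frac4{\lambda^2}\sum_{s\ne t}\operatorname{Tr}[\Sigma_s\Sigma_t]\le\frac{4\|\Sigma\|_F^2}{\lambda^2}.
$$
Substituting these bounds in (2) completes the proof. ∎

*Proof of Theorem 1.* Condition on the randomness of the dictionaries, that is, on all $\ell_t'$ and all coins of Step 6. This fixes every $\chi_t^j$ and every $r_t$, and leaves the $\ell_t$ independent.

Put $w_j=2^j\mathbf 1\{\ell_t\ge j\}$. Summation by parts gives
$$
\tilde\chi_t=\chi_t^0+\sum_{j<J}(w_{j+1}-w_j)\chi_t^j .
$$
The sequence $(w_j)$ is a martingale with $|w_{j+1}-w_j|=w_j$ and $\mathbb Ew_j^2=2^j$. Therefore $\tilde\chi_t$ has mean $\chi_t^0$, and
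$$
\Sigma=C_0+\sum_{j<J}2^jC_j,\qquad \|\tilde\chi_t\|\le2\sum_{j<J}\sqrt{2^j\mu_j}\le\sqrt{\lambda/2}.
$$
So Lemma 3 applies. Since $(\hat y_t-y_t)^2\le g_t^2$, Lemmas 2 and 3 yield
$$
\mathbb E[\mathrm{Reg}(f)]\le\frac{3\lambda}2\|f\|^2+\mathbb E\Big[\langle f,(C_0+4\Sigma)f\rangle+8\Gamma_0+\frac{16\operatorname{Tr}C_0}\lambda+\frac{8\|\Sigma\|_F^2}{\lambda^2}\Big].
$$

We bound each term by Lemma 1.

- Since $\sum_j2^j\mu_j\le\lambda/8$, we have $\mathbb E\langle f,(C_0+4\Sigma)f\rangle\le\frac98\lambda\|f\|^2$.
- Since $\mu_0\le\lambda$, we have $\mathbb E\operatorname{Tr}C_0\le3\mu_0\Gamma(\mu_0)\le3\lambda\Gamma(\lambda)$.
- From $\psi_t^0\otimes\psi_t^0\preceq2\phi_t\otimes\phi_t+2\chi_t\otimes\chi_t$, we get $\mathbb E\Gamma_0\le2\Gamma(\lambda)+2\,\mathbb E\operatorname{Tr}C_0/\lambda\le8\Gamma(\lambda)$.
- By Minkowski's inequality, $\mathbb E\|\Sigma\|_F^2\le(6F)^2$.

Adding these gives the theorem. ∎

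## 4 Detailed Comparison with Earlier Bounds

The table lists the average number of evaluations per round at which each guarantee reaches the optimal regret $d=T^{\gamma/(1+\gamma)}$, ignoring logarithms. The exact algorithm uses order $T$.

| Result | Evaluations per round |
|---|---|
| Li and Liao (2023), eigenvalue decay of degree $1/\gamma$ | $d^{\,5+\gamma}$ |
| Jézéquel et al. (2019) | $d^{\,2/(1-\gamma)}$ |
| Jézéquel et al. (2019), inputs known beforehand | $d^{\,2}$ |
| Corollary 1, $\gamma\le2/3$ (optimal) | $d$ |
| Corollary 1, $\gamma>2/3$ (optimal) | $d^{\,1+\frac{3\gamma-2}{\gamma(2+\gamma)}}$ |

The closest work is Jézéquel et al. (2019). With $m$ evaluations per round, their regret has an additional term $Tm^{1/2-1/(2\gamma)}$, which improves to $Tm^{-1/(2\gamma)}$ when the inputs are known beforehand. Corollary 1 improves on both. The sketched Newton methods of Calandriello et al. (2017a,b) cover more general losses, but multiply the regret by a factor that depends on the sketch. Li and Liao (2023) aim at sublinear time and space, which we do not optimize.

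Lower bounds on kernel evaluations have been proved in the batch setting by Cesa-Bianchi et al. (2015) and Fernandez et al. (2019), using block-structured kernels. Our bound $Tm^{-1/\gamma}$ uses the same kind of instance, while the third term of Corollary 1 comes from a different one. Wishart matrices were used for query lower bounds by Braverman et al. (2020). Their queries are matrix-vector products, after which the unexplored part is again Wishart. Entry queries do not have this property, and we use a change of variables instead. Li and Liao (2024) prove a lower bound that decays as $B^{-1/2}$ for learners storing $B$ examples, but it concerns a different resource and a different class of losses.

Several ingredients of KR²D are known. Online sampling in proportion to the squared residual is due to Bhaskara et al. (2019), and the comparison of such sampling with determinants goes back to Deshpande and Vempala (2006). Random truncation of a telescoping sum is a standard way to remove bias (Rhee and Glynn, 2015). Related estimators have been used for kernel learning from noisy inputs (Cesa-Bianchi et al., 2011) and for Gaussian processes (Potapczynski et al., 2021).

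## 5 Discussion and Open Problems

We have characterized the regret of online kernel regression as a function of the total number of kernel evaluations. Below $\gamma=2/3$, arbitrary sequences cost no more than well-specified i.i.d. data. Above it they cost polynomially more, but the total never exceeds $\tilde O(T^{5/3})$.

For $\gamma\ge2/3$ our bounds differ by logarithmic factors. The upper bound holds in expectation and needs the sequence to be independent of the learner's coins, so the rate against adaptive adversaries is not determined here. The budget is a total: some rounds use far more than $m$ evaluations, and KR²D may store order $\sqrt N$ inputs. Finally, KR²D runs in polynomial time, but its arithmetic cost exceeds its number of evaluations. It would be interesting to attain the same regret in time $\tilde O(N)$.

## Appendix A: Proof of Lemma 1

We drop the index $j$ from $S,S',C,\mu,\rho_t,\chi_t$, and write $\Gamma=\Gamma(\mu)$. Given the past, round $t$ enters $S$ with probability $\pi_t=\min(2^{-j},\|\rho_t\|^2/\mu)$.

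On the event $S=A$, the vectors $(\rho_t)_{t\in A}$ are the Gram–Schmidt residuals of $(\phi_t)_{t\in A}$. Hence $\mathbb P(S=A)\le\det(K_A)/\mu^{|A|}$, where $K_A$ is the principal submatrix indexed by $A$. Summing over $A$,
$$
\mathbb E\,2^{|S|}\le\det(I+2K_T/\mu)\le e^{2\Gamma}. \tag{3}
$$
Jensen's inequality gives $\mathbb E|S|\le3\Gamma$. Since $\|\chi_t\|^2\le\mu\pi_t$, the trace bound follows.

Let $v$ be a vector determined by the first $s$ rounds, and let $t>s$. Adding round $t$ decreases the squared distance from $v$ to the span of the dictionary by $\langle v,\rho_t\rangle^2/\|\rho_t\|^2$. The conditional expected decrease in round $t$ is therefore at least $\langle v,\chi_t\rangle^2/\mu$. The total decrease is at most $\|v\|^2$, so
$$
\mathbb E\sum_{t>s}\langle v,\chi_t\rangle^2\le\mu\,\mathbb E\|v\|^2 .
$$
Taking $s=0$ and $v=f$ gives the first claim. Taking $v=\chi_s$ and using $\|\chi_t\|^2\le\mu$ gives
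$$
\mathbb E\|C\|_F^2=\mathbb E\sum_t\|\chi_t\|^4+2\,\mathbb E\sum_{s<t}\langle\chi_s,\chi_t\rangle^2\le3\mu\,\mathbb E\operatorname{Tr}C\le9\mu^2\Gamma .
$$

For the tail bound, let $\Pi=\sum_t\pi_t$. Since $1-\pi_t/2\le e^{-\pi_t/2}$, we have $\mathbb E[e^{\Pi/2}2^{-|S|}]\le1$. By Cauchy–Schwarz and (3), $\mathbb Ee^{\Pi/4}\le e^\Gamma$. Saturated rounds have $\pi_t=2^{-j}$, so given the dictionaries, $|S'|$ is binomial with mean at most $\Pi$. Thus $\mathbb E(5/4)^{|S'|}\le e^\Gamma$. By Markov's inequality, with probability at least $1-2e^{-u}$,
$$
|S|+|S'|\le\frac{2\Gamma+u}{\ln2}+\frac{\Gamma+u}{\ln(5/4)}\le8(\Gamma+u).\qquad∎
$$

## Appendix B: Proof of Theorem 2

All instances use the linear kernel on $\ell^2$, with standard basis $(e_i)$. They are random, so we may fix the learner's coins. We may also assume $|\hat y_t|\le1$. We extend the learner arbitrarily to answers that do not come from a kernel, keeping the limit of $N$ requests.

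Let $q_t$ be the number of off-diagonal entries of row $t$ requested before the prediction $\hat y_t$. By symmetry of $K_T$, each request reveals an entry in at most two rows, so $\sum_tq_t\le2N$.

### B.1 The first two terms

A Gram matrix of rank at most $n$ and trace $\tau$ satisfies $d_{\rm eff}(\nu)\le\min(n,\tau/\nu)\le n^{1-\gamma}(\tau/\nu)^\gamma$. This verifies Assumption 2 for both instances below.

*First term.* Let $n=\lfloor T^{\gamma/(1+\gamma)}\rfloor$. Present each of $e_1,\dots,e_n$ exactly $n$ times, with independent uniform signs as labels. Use zero inputs and labels in the remaining rounds. The learner's expected loss is at least $n^2$.

Let $Y_i$ be the sum of the labels of $e_i$, and let $f=\sum_i\operatorname{sign}(Y_i)e_i/\sqrt{2n}$. Khintchine's inequality gives $\mathbb E|Y_i|\ge\sqrt{n/2}$, so the expected loss of $f$ is at most $n^2-n/2$. Thus $\mathcal V_\gamma\ge n/2\ge1/2$.

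*Second term.* Let $n=24\lceil m\rceil$ and $b=n^{-1/\gamma}$. Draw $I_t$ independently and uniformly from $\{1,\dots,n\}$, and set $x_t=\sqrt{nb}\,e_{I_t}$ and $y_t=(-1)^{I_t}\sqrt b$. The unit vector $n^{-1/2}\sum_i(-1)^ie_i$ has zero loss.

Condition on $(I_s)_{s\ne t}$. Each off-diagonal request in row $t$ then tests one value of $I_t$. Consider the run on which all these tests fail.

- If this run makes at most $n/4$ tests, then at least $n/4$ values of each parity lead to the same prediction. The expected loss in round $t$ is at least $b/2$.
- Otherwise, the first $n/4$ tests fail with probability at least $3/4$, and $\mathbb Eq_t\ge3n/16$.

In both cases the expected loss is at least $\frac b2\big(1-\frac{16\,\mathbb Eq_t}{3n}\big)$. Summing over $t$ gives $\mathcal V_\gamma\ge bT/4\gtrsim Tm^{-1/\gamma}$.

### B.2 Shifting the queried entries of a Wishart matrix

Set
$$
k=\lceil\sqrt{2N}\rceil,\qquad D=\lceil256\,k\ln T\rceil .
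$$
Let $Z\in\mathbb R^{T\times D}$ have independent standard Gaussian rows $z_i$. Call $Z$ *regular* if every submatrix formed by at most $2k$ rows has all its singular values in $(\frac12\sqrt D,\frac32\sqrt D)$. For $s\le D$ fixed rows, the singular values lie within $\sqrt s+u$ of $\sqrt D$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Taking $u=\sqrt D/4$ and a union bound, $Z$ is regular with probability at least $1-T^{-4}$.

Let $G$ be a graph on $\{1,\dots,T\}$, and let $\partial j$ be the set of neighbors of $j$. Call $j$ *light* if $|\partial j|\le k$. For regular $Z$ and light $j$, let $Z_j$ be the matrix with rows $(z_i)_{i\in\partial j}$, and define
$$
Z_j^+=Z_j^\top(Z_jZ_j^\top)^{-1},\qquad \beta_j=(Z_j^+)^\top z_j\in\mathbb R^{\partial j}.
$$
Note that $\|Z_j^+\|\le2/\sqrt D$. Finally, let
$$
\Lambda(G,Z)=\max_{S,\sigma,\sigma'}\ \frac1{|S|}\sum_{j\in S}\ \sum_{i\in S\cap\partial j,\ i<j}\beta_{ji}\,\sigma_j\sigma_i',
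$$
where $S$ ranges over nonempty sets of light vertices and $\sigma,\sigma'\in\{\pm1\}^S$. If there are no light vertices, set $\Lambda=0$.

The first lemma moves the light rows so that prescribed inner products change by prescribed amounts.

**Lemma 4.** *Fix $G$, a set $S$ of light vertices, and a symmetric matrix $C$. For $j\in S$, define $c_j\in\mathbb R^{\partial j}$ by $c_{ji}=0$ if $i\in S$ and $i>j$, and $c_{ji}=C_{ji}$ otherwise. Suppose $\|c_j\|\le\omega\le\sqrt k$ for all $j\in S$. Then there are a map $\Psi$ and a real function $\ell$, both defined on regular matrices, such that:*

*(a) $\Psi$ leaves the rows outside $S$ unchanged, and adds $C_{ij}$ to $\langle z_i,z_j\rangle$ for every edge $ij$ of $G$ that meets $S$.*

*(b) For every measurable $H\ge0$, $\ \mathbb E\big[\mathbf 1\{Z\text{ regular}\}\,e^{\ell(Z)}H(\Psi(Z))\big]\le\mathbb EH(Z)$.*

*(c) $\big|\ell(Z)+\sum_{j\in S}\langle\beta_j,c_j\rangle\big|\le16\,(9+2\Lambda(G,Z))\,|S|\,\omega^2/D$.*

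*Proof.* **Construction.** We take $\Psi(Z)=Z+V$, where $V_i=0$ for $i\notin S$ and, for $j\in S$,
$$
V_j=Z_j^+w_j,\qquad w_{ji}=c_{ji}-\mathbf 1\{i<j\}\langle V_i,V_j\rangle\quad(i\in\partial j). \tag{4}
$$
Put $v=4\omega/\sqrt D$, and solve (4) in increasing order of $j$. If $\|V_i\|\le v$ for $i<j$, then the right side of (4) is affine in $V_j$, with linear part of norm at most $2v\sqrt{k/D}\le8k/D\le1/2$. So there is a unique solution, it satisfies $\|V_j\|\le v$, and it is smooth in $Z$. Since $\langle V_j,z_i\rangle=w_{ji}$, property (a) follows.

**Injectivity.** Let $Z,Z'$ be regular and agree outside $S$. Put $\Delta=Z'-Z$ and $U=V'-V$, where primes mark the quantities associated with $Z'$. Write $V_j=Z_j^\top\alpha_j$, so that $\|\alpha_j\|\le2v/\sqrt D$. Let $Q_j'=I-Z_j'^+Z_j'$, an orthogonal projection. Using $w_j=Z_jV_j$ and $Q_j'Z_j'^\top=0$, we obtain $U=B\Delta-MU$, where
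$$
\begin{aligned}
(B\Delta)_j&=(Z_j'^+-Z_j^+)w_j=Q'_j\sum_{i\in\partial j}\alpha_{ji}\Delta_i-Z_j'^+\big(\langle\Delta_i,V_j\rangle\big)_{i\in\partial j},\\
(MU)_j&=Z_j'^+\Big(\mathbf 1\{i<j\}\big(\langle U_i,V_j'\rangle+\langle V_i,U_j\rangle\big)\Big)_{i\in\partial j}.
\end{aligned}
$$
The right-hand expressions define linear operators $B$ and $M$ on $\mathbb R^{S\times D}$. Each is a sum of two parts. Every vertex of $S$ has at most $k$ neighbors, so by Cauchy–Schwarz each part has operator norm at most $2v\sqrt{k/D}$. Thus $\|B\|,\|M\|\le16k/D\le1/4$, and $\|U\|_F\le\|\Delta\|_F/3$. Hence $\Psi$ is injective.

**Jacobian.** Letting $Z'\to Z$, the derivative of $V$ with respect to the rows in $S$ is $A=(I+M)^{-1}B$, with $B$ and $M$ evaluated at $Z'=Z$. In particular, $\|A\|\le1/3$. Summing the squared norms of the $D\times D$ blocks,
$$
\|B\|_F^2\le\sum_{j\in S}\big(D\|\alpha_j\|^2+v^2\|Z_j^+\|_F^2\big)\le5|S|v^2,\qquad \|M\|_F^2\le\frac{8k}D|S|v^2\le\frac{|S|v^2}8 .
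$$
The diagonal blocks of $B$ vanish because $j\notin\partial j$. Therefore
$$
|\operatorname{Tr}A|=\big|\operatorname{Tr}[(I+M)^{-1}MB]\big|\le\tfrac43\|M\|_F\|B\|_F .
$$
The power series of the logarithm gives $|\ln\det(I+A)-\operatorname{Tr}A|\le\frac34\|A\|_F^2\le\frac43\|B\|_F^2$. Together, these show that $|\ln\det(I+A)|\le8|S|v^2$.

**Density ratio.** The change of variables formula gives (b) with
$$
\ell=-\sum_{j\in S}\langle z_j,V_j\rangle-\tfrac12\|V\|_F^2+\ln\det(I+A).
$$
By (4),
$$
\sum_{j\in S}\langle z_j,V_j\rangle=\sum_{j\in S}\langle\beta_j,c_j\rangle-\sum_{j\in S}\ \sum_{i\in S\cap\partial j,\ i<j}\beta_{ji}\langle V_i,V_j\rangle .
$$
Grothendieck's inequality states that $|\sum a_{ji}\langle U_j,U'_i\rangle|\le2\max_{\sigma,\sigma'}\sum a_{ji}\sigma_j\sigma_i'$ for any real matrix $(a_{ji})$ and vectors of norm at most one, the maximum being over signs (Krivine, 1979). So the last double sum is at most $2\Lambda|S|v^2$ in absolute value. This proves (c). ∎

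For a graph chosen with knowledge of $Z$, $\Lambda$ can be large. The next lemma shows that adaptive queries cannot find such a graph. Its proof uses Lemma 4 to bound $\Lambda$ in terms of itself.

**Lemma 5.** *Let $G(Z)$ be the graph of the off-diagonal entries of $ZZ^\top$ requested by a deterministic adaptive procedure. Then*
$$
\mathbb P\big(Z\text{ is regular and }\ 9+2\Lambda(G(Z),Z)>40\ln T\big)\le2T^{-4}.
$$

*Proof.* Fix $S,\sigma,\sigma'$. Let $C_{ji}=C_{ij}=-\sigma_j\sigma_i'$ for $i<j$ in $S$, and let $C$ be zero elsewhere. For each graph $G$ in which $S$ is light, apply Lemma 4 with $\omega=\sqrt k$ to obtain $\Psi_G$ and $\ell_G$.

Let $H_G(Z)$ be the indicator that the procedure, when run on $ZZ^\top-C$, requests exactly $G$. If $Z$ is regular and $G(Z)=G$, then $H_G(\Psi_G(Z))=1$, because by (a) the two runs receive the same answers. Since $\sum_GH_G\le1$, summing (b) over $G$ gives
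$$
\mathbb E\big[\mathbf 1\{Z\text{ regular},\ S\text{ light in }G(Z)\}\,e^{\ell_{G(Z)}(Z)}\big]\le1 .
$$
There are at most $(4T)^s\le T^{2s}$ triples $(S,\sigma,\sigma')$ with $|S|=s$. By Markov's inequality and a union bound, outside an event of probability $\sum_{s\ge1}T^{-4s}\le2T^{-4}$, every regular $Z$ satisfies $\ell_{G(Z)}(Z)\le6|S|\ln T$ for all triples with $S$ light.

Apply (c) to the triple that attains $\Lambda$. Using $k/D\le1/64$, we get
$$
\Lambda\le6\ln T+\tfrac14(9+2\Lambda).
$$
Hence $9+2\Lambda\le24\ln T+18\le40\ln T$. ∎

To handle vertices that are not light, we use a dual certificate of the kind introduced by Candès and Tao (2005).

**Lemma 6.** *Let $Z$ be regular, let $A$ be a set of at most $k$ rows, and let $\sigma\in\{\pm1\}^A$. There is $u\in\mathbb R^D$ with $\|u\|\le2\sqrt{|A|/D}$ such that $\langle u,z_i\rangle=\sigma_i$ for $i\in A$ and $|\langle u,z_i\rangle|\le3$ for $i\notin A$.*

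*Proof.* Assume $s=|A|\ge1$. Given a vector $x$ indexed by the rows, split $A^c$ into blocks $A_1,A_2,\dots$ of size $s$, in decreasing order of $|x_i|$. Then $\sum_{l\ge2}\|x_{A_l}\|_2\le\|x_{A^c}\|_1/\sqrt s$. By regularity,
$$
\tfrac12\sqrt D\,\|x_A\|_2\le\|Z^\top x_{A\cup A_1}\|\le\|Z^\top x\|+\tfrac32\sqrt{D/s}\,\|x_{A^c}\|_1 .
$$
So $\langle\sigma,x_A\rangle\le2\sqrt{s/D}\,\|Z^\top x\|+3\|x_{A^c}\|_1$ for all $x$. By the Hahn–Banach theorem, there are $u,u'$ with $\|u\|\le2\sqrt{s/D}$ and $\|u'\|_\infty\le3$ such that $\langle\sigma,x_A\rangle=\langle u,Z^\top x\rangle+\langle u',x_{A^c}\rangle$ for all $x$. Comparing coefficients gives the claim. ∎

### B.3 The third term

**The instance.** Let $\gamma\ge2/3$ and $c_1=2^{17}$, and set
$$
b=(6D)^{-1/\gamma},\qquad a=\Big(\frac{b^2D}{4c_1m\ln T}\Big)^{2/3},\qquad \eta=\frac ab,\qquad \delta=8\sqrt{D\ln T}\le\frac D2 .
$$
Then $a\le1$ and
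$$
\frac{4c_1\eta^2m\ln T}{D}=\sqrt a, \tag{5}
$$
which implies $8\eta\le\sqrt k$.

Let the labels $y_t$ be independent uniform signs, and let $Z,\bar Z$ be independent Gaussian matrices as in B.2, independent of the labels. Define
$$
x_t=\big(\sqrt a\,y_t,\ \sqrt b\,z_t,\ \sqrt b\,\bar z_t,\ \tau_te_t\big),\qquad \tau_t^2=b\big(2D+\delta-\|z_t\|^2-\|\bar z_t\|^2\big).
$$
Let $\mathcal E$ be the event that $0\le\tau_t^2\le2b\delta$ for all $t$. A chi-squared variable with $n$ degrees of freedom lies within $2\sqrt{nu}+2u$ of $n$ with probability at least $1-2e^{-u}$ (Laurent and Massart, 2000). Taking $u=4\ln T$ gives $\mathbb P(\mathcal E^c)\le2T^{-3}$.

On $\mathcal E$, the diagonal of $K_T$ is the constant $a+b(2D+\delta)\le3bD\le1$. Off the diagonal, $K_T$ equals $bX$, where
$$
X=ZZ^\top+\bar Z\bar Z^\top+\eta\,yy^\top .
$$
For the analysis, we give the learner these answers on $\mathcal E^c$ as well.

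**Capacity.** On $\mathcal E$, $K_T$ is the sum of a positive semidefinite matrix of rank at most $3D$ and trace at most $3bDT$, and a diagonal matrix with entries in $[0,2b\delta]$. By subadditivity and $\ln(1+x)\le x^\gamma/\gamma$,
$$
\Gamma(\nu)\le\frac{b^\gamma}\gamma\big(3D+T^{1-\gamma}(2\delta)^\gamma\big)\,(T/\nu)^\gamma .
$$
Since $2/3\le\gamma\le1$ and $D^2\ge256\,T\ln T$,
$$
T^{1-\gamma}(2\delta)^\gamma\le\max\{(4T\delta^2)^{1/3},\,2\delta\}\le D .
$$
As $4Db^\gamma/\gamma\le1$, Assumption 2 holds.

**Information about one label.** Fix $t$ and all the labels. Let $C$ be the symmetric matrix with $C_{tj}=C_{jt}=2\eta y_ty_j$ for $j\ne t$, and zeros elsewhere. Let $P$, $P_+$ and $P_-$ be the laws of $\hat y_t$ when the answers are computed from $X$, $X-C$ and $X+C$, respectively. Then $P_+$ is the law obtained by flipping $y_t$. The law $P_-$ is auxiliary and serves to cancel first-order terms.

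Fix a graph $G$ with at most $N$ edges. Split the neighbors of $t$ into the set $S$ of light ones and the set $A$ of the others. Then $|A|\le2N/k\le k$. Lemma 6, applied to $\bar Z$ without row $t$, gives a vector $u$ that depends only on $(\bar z_j)_{j\ne t}$ and satisfies
$$
\langle u,\bar z_j\rangle=C_{tj}\ \ (j\in A),\qquad |\langle u,\bar z_j\rangle|\le6\eta\ \ (j\in S),\qquad \|u\|^2\le16\eta^2|A|/D .
$$
We take the vector of minimum norm with these properties, so that $u$ is measurable. For each sign, transform $(Z,\bar Z)$ in two steps:

1. Replace $\bar z_t$ by $\bar z_t\pm u$.
2. Apply Lemma 4 to $Z$ and $S$, with shift $\pm(C_{tj}-\langle u,\bar z_j\rangle)$ on the edges $tj$ for $j\in S$, and zero elsewhere. Here $\omega=8\eta$.

Together, the two steps add $\pm C$ to $X$ on all edges of $G$. By Fubini's theorem, the combined map satisfies property (b) of Lemma 4. Its exponent $\ell^\pm$ is the sum of $\mp\langle\bar z_t,u\rangle-\|u\|^2/2$ and the exponent of Step 2.

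Now let $G$ be the graph requested before $\hat y_t$ in the run on $X$, so that $|A|+|S|\le q_t$. Let $\mathcal G$ be the event that $Z$ and $\bar Z$ are regular and $9+2\Lambda(G,Z)\le40\ln T$. By Lemma 5, applied for each fixed $\bar Z$, we have $\mathbb P(\mathcal G^c)\le4T^{-4}$. On $\mathcal G$, the linear terms of $\ell^+$ and $\ell^-$ cancel, and (c) gives
$$
\ell^++\ell^-\ge-\frac{c_1\eta^2q_t\ln T}{D}. \tag{6}
$$

Summing (b) over graphs, as in the proof of Lemma 5, shows that $\int H\,dP_\pm\ge\mathbb E[\mathbf 1_{\mathcal G}\,e^{\ell^\pm}H(\hat y_t)]$ for all $H\ge0$. By the conditional Jensen inequality, the Hellinger affinities therefore satisfy
$$
\int\sqrt{dP\,dP_\pm}\ \ge\ \mathbb E\sqrt{\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\ell^\pm}\mid\hat y_t\big]}\ \ge\ \mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\ell^\pm/2}\big].
$$
Add the two inequalities. Using $e^x\ge1+x$, inequality (6), and $\int\sqrt{dP\,dP_-}\le1$, we obtain
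$$
\int\big(\sqrt{dP}-\sqrt{dP_+}\big)^2\le16T^{-4}+\frac{c_1\eta^2\ln T}{D}\,\mathbb Eq_t . \tag{7}
$$

**Conclusion.** Given the other labels, $y_t$ is a uniform sign. Hence, conditionally on those labels,
$$
\mathbb E(\hat y_t-y_t)^2\ge1-\frac12\int\frac{(dP-dP_+)^2}{dP+dP_+}\ge1-\int\big(\sqrt{dP}-\sqrt{dP_+}\big)^2 .
$$
We average (7) over the labels and sum over $t$. By $\sum_tq_t\le2mT$ and (5), the learner's expected loss is at least $T-T\sqrt a/2-16T^{-3}$.

On $\mathcal E$ the instance is admissible, and the first coordinate vector has loss $T(1-\sqrt a)^2\le T-T\sqrt a$. The event $\mathcal E^c$ contributes at most $8T^{-2}$ to the learner's expected loss. Therefore $\mathcal V_\gamma\ge T\sqrt a/2-1$. Since $\mathcal V_\gamma\ge1/2$ and $D\lesssim\sqrt N\ln T$,
$$
\mathcal V_\gamma\ge\frac{T\sqrt a}6\gtrsim T^{4/3}N^{-\frac{2+\gamma}{6\gamma}}(\ln T)^{-\frac2{3\gamma}} .
$$
As $2/(3\gamma)\le1$, this proves Theorem 2. ∎

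## Appendix C: Proof of Corollary 1

The lower bounds are Theorem 2. For the upper bounds, let $c$ be a sufficiently large constant depending on $\gamma$. Set $m_0=m/c$ if $\gamma<2/3$, and $m_0=m/(c\ln T)$ otherwise. If $m_0<1$, always predicting zero has regret at most $T$, which suffices. Otherwise, choose
$$
\kappa=\min\{3/2,\,1/\gamma\},\qquad \mu_j=Tm_0^{-1/\gamma}\,2^{-\kappa j},
$$
and let $J\ge1$ be the smallest integer with $4^J\ge T/m_0$. Then $2^J\le2\sqrt{T/m_0}$ and $\Gamma(\mu_j)\le m_02^{\kappa\gamma j}/\gamma$.

**Budget.** Let $u_j=m_0+j$, and note that $u_j\le2\sqrt{Tm_0}\le4T2^{-j}$ for $j\le J$. The count $n_j$ is binomial with mean at most $2T2^{-j}$. So $n_j\le4T2^{-j}+u_j$ with probability at least $1-e^{-u_j}$. Combining this with Lemma 1 at $u=u_j$, with probability at least $1-5e^{-m_0}$ all levels satisfy
$$
n_j\le8T2^{-j},\qquad |S_j|+|S_j'|\lesssim m_02^{\kappa\gamma j}.
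$$
Since $\kappa\gamma\le1$, the number of stored rounds is then $\lesssim\sqrt{Tm_0}$, and (1) is
$$
\lesssim Tm_0\sum_{j<J}2^{(\kappa\gamma-1)j}.
$$
The sum is bounded if $\gamma<2/3$, and equals $J\lesssim\ln T$ otherwise. For large $c$, the count is thus at most $N$.

To respect the budget on every run, we predict zero once it is exhausted. This adds at most $5Te^{-m_0}\lesssim Tm_0^{-1/\gamma}=\mu_0$ to the expected regret.

**Regret for $\gamma<2/3$.** Here $\kappa=3/2$, so
$$
\Big(\sum_j\sqrt{2^j\mu_j}\Big)^2\lesssim\mu_0,\qquad F\lesssim\mu_0\sqrt{m_0}\sum_j2^{(3\gamma-2)j/4}\lesssim\mu_0\sqrt{m_0}.
$$
For $\lambda\ge\mu_0$, this gives $F^2/\lambda^2\lesssim T^\gamma\mu_0^{2-\gamma}/\lambda^2\le(T/\lambda)^\gamma$. Theorem 1 with $\lambda=8\big(\sum_j\sqrt{2^j\mu_j}\big)^2+T^{\gamma/(1+\gamma)}$ proves (i).

**Regret for $\gamma\ge2/3$.** Here $\kappa=1/\gamma\ge1$, so $\big(\sum_j\sqrt{2^j\mu_j}\big)^2\le J^2\mu_0$. Moreover,
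$$
F^2\lesssim\mu_0^2m_0\Big(\sum_{j<J}2^{(3/2-1/\gamma)j}\Big)^2\lesssim\bar F^2,\qquad \bar F^2:=J^2\,T^4\,(Tm_0)^{-\frac12-\frac1\gamma}.
$$
Take $\lambda=8J^2\mu_0+T^{\gamma/(1+\gamma)}+\bar F^{2/3}$. For $\|f\|\le1$, each of the three terms in Theorem 1 is $\lesssim\lambda$, which proves (ii). ∎
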